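\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[algoruled,vlined,linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{define}{Definition}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\mtrx}[1]{\mathsf{#1}}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\II}{I}
\DeclareMathOperator{\dlog}{dlog}
\DeclareMathOperator{\diag}{diag}
\newcommand{\GF}{\mathbb{F}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\CPMC}{\mathrm{C}_{\mathrm{PMC}}}
\newcommand{\CPIR}{\mathrm{C}_{\mathrm{PIR}}}
\newcommand{\Dopt}{\mathrm{D}}

\begin{document}

\title{On the Capacity of Private Monomial Computation at Finite Field Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
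We study private monomial computation (PMC), where a user evaluates a secretly chosen monomial in messages over $\GF_q$ that are replicated on $n\ge2$ noncolluding databases. Yakimenka, Lin, and Rosnes found the limit of the capacity as $q\to\infty$, under a condition on the characteristic. We remove this condition and obtain results for each finite $q$ and any number of monomials. If the degree matrix satisfies a regularity condition modulo $q-1$, its invariant factors determine the optimal download per evaluation to within $4\tau(\log q)/q$ bits, where $\tau$ is the largest number of variables in a monomial. Regularity holds, e.g., whenever the messages are among the candidates. If, in addition, all monomials involve the same variables, we obtain the capacity exactly. For a fixed number of messages, this covers almost all sets of $\mu$ monomials with $\log q\ll\mu\ll q$. Examples show that regularity cannot be dropped from the exact formula.
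\end{abstract}

\section{Introduction}
Private computation (PC), due to Sun and Jafar \cite{SJ19} and to Mirmohseni and Maddah-Ali \cite{MM18}, asks how much a user must download to evaluate one of $\mu$ public functions of the stored messages while hiding the choice from each of $n$ databases. When the functions are the messages themselves, this is private information retrieval (PIR), whose capacity $\CPIR(n,f)$ for $f$ messages was found in \cite{SJ17}. For linear functions of rank $r$ over a field, the capacity is $\CPIR(n,r)$ \cite{SJ19}.

Much less is known for nonlinear functions. There is a general converse, which depends on an ordering of the functions \cite{CWJ18,OLRK19}. It is tight for two functions \cite[Sec.~VII]{SJ19}, and for the $f$ messages together with one further function \cite[Cor.~3]{OLRK19}. For quadratic monomials, D{\ae}hli \emph{et al.} \cite{DOLR24} optimized the ordering, and a gap to the achievable rates remained. The closest work to ours is that of Yakimenka, Lin, and Rosnes \cite{YLR20} on private monomial computation (PMC). For a fixed degree matrix of rank $r$, they showed that the capacity over $\GF_q$ tends to $\CPIR(n,r)$ as $q\to\infty$, provided that the characteristic does not divide all $r\times r$ minors \cite[Thm.~2]{YLR20}. Their scheme uses discrete logarithms and is analyzed by comparison with a linear problem over $\GF_q$. They also noted that it can be suboptimal at every finite $q$.

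In this paper, we keep the discrete logarithms but solve the resulting linear problem over the ring $\Ints_{q-1}$ itself. We first relate the converse to the invariant factors of the degree matrix. We then give a ring version of the Sun--Jafar scheme whose cost is expressed by the same invariant factors. The two expressions meet when the matrix is \emph{regular} modulo $q-1$ (Definition~\ref{def:reg}). Our main result, Theorem~\ref{thm:main}, has the following consequences.
\begin{itemize}
\item For regular matrices whose monomials all involve the same variables, it gives the exact capacity for all $q$, $n\ge2$, and $\mu$. Random candidate sets are of this kind in a wide range of parameters (Corollary~\ref{cor:random}).
\item For all regular matrices, it gives the optimal download per evaluation to within $4\tau(\log q)/q$ bits, where each monomial has at most $\tau$ variables. This includes the monomial families studied in \cite{OLRK19,DOLR24}.
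\item For every fixed matrix, regular or not, the limit of \cite{YLR20} holds with no condition on the characteristic. The error is $O(1/\log q)$, and this order can occur.
\end{itemize}
Theorem~\ref{thm:disjoint} gives another exact formula, for groups of monomials in disjoint sets of variables, under a coprimality condition. We do not determine the exact capacity for all candidate sets.

\section{Preliminaries}

\subsection{General Definitions and Notation}
We write $[a]=\{1,\dotsc,a\}$. Logarithms and entropies are in base $2$, and $h(\cdot)$ is the binary entropy function. Throughout, $q$ is a prime power and $m=q-1$. Fixing a generator of $\GF_q^*$ gives an isomorphism $\dlog:\GF_q^*\to\Ints_m$. For $q=2$, the ring $\Ints_1$ has a single element.

For an integer matrix $\mtrx A$ of rank $r$, let $g_i(\mtrx A)$ be the greatest common divisor of its $i\times i$ minors, with $g_0(\mtrx A)=1$. The \emph{invariant factors} $d_i=g_i(\mtrx A)/g_{i-1}(\mtrx A)$, $i\in[r]$, satisfy $d_1\mid d_2\mid\dotsb\mid d_r$. The Smith normal form \cite{Norman} provides integer matrices $\mtrx U$ and $\mtrx W$ with
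\begin{equation}\label{eq:smith}
\mtrx A=\mtrx U\diag(d_1,\dotsc,d_r)\mtrx W .
\end{equation}
If $\vec Y$ has independent uniform entries in $\Ints_m$, then by \cite[Lem.~2]{YLR20},
\begin{equation}\label{eq:YLR}
\HH(\mtrx A\vec Y)=\sum_{i=1}^r\log\frac{m}{\gcd(d_i,m)} .
\end{equation}

We use the exterior algebra of the module $\Ints_m^r$. Its product $\wedge$ is bilinear and associative, and vectors satisfy $\vec x\wedge\vec x=0$ and $\vec x\wedge\vec y=-\vec y\wedge\vec x$. Given a basis $\vec b_1,\dotsc,\vec b_r$ and a set $S\subseteq[r]$, let $\vec b_S$ be the product of the $\vec b_i$, $i\in S$, in increasing order, with $\vec b_\emptyset=1$. The elements $\vec b_S$ with $|S|=s$ form a basis of the part of degree $s$. The standard basis of $\Ints_m^r$ is $\vec e_1,\dotsc,\vec e_r$.

\subsection{Private Computation}
We use the model of \cite{YLR20}. Each of $n\ge2$ databases stores the same $\lambda$ subpackets $\vec X^{(1)},\dotsc,\vec X^{(\lambda)}$, which are independent and uniform on $\GF_q^f$. A \emph{degree matrix} $\mtrx A=(a_{vj})\in\Ints^{\mu\times f}$ without zero rows defines the candidates
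\[
\varphi_v(\vec x)=x_1^{a_{v1}}\dotsm x_f^{a_{vf}},\quad v\in[\mu].
\]
The \emph{support} of $\varphi_v$ is $\mathcal S_v=\{j:a_{vj}\ne0\}$, and $\varphi_v(\vec x)=0$ whenever $x_j=0$ for some $j\in\mathcal S_v$. From now on, $r$ and $d_1,\dotsc,d_r$ are the rank and the invariant factors of $\mtrx A$. We put $\tau=\max_v|\mathcal S_v|$ and $\pi_v=(1-1/q)^{|\mathcal S_v|}$.

Let $\vec F_v=(\varphi_v(\vec X^{(l)}))_{l\in[\lambda]}$ and $M_v=\varphi_v(\vec X^{(1)})$. The user has a uniform index $V\in[\mu]$ and randomness $R$, independent of each other and of the messages. Database $j$ receives a query $Q_j=Q_j(V,R)$ and returns a function $A_j$ of $Q_j$ and the messages. The requirements are
\begin{center}
\begin{tabular}{ll}
Privacy: & $\II(V;Q_j)=0$ for every $j\in[n]$,\\
Recovery: & $\HH(\vec F_V\mid V,R,A_1,\dotsc,A_n)=0$.
\end{tabular}
\end{center}
Let $\Delta$ be the expected total number of downloaded bits. As usual, answers are self-delimiting, so $\Delta\ge\sum_j\HH(A_j\mid Q_j)$.

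\begin{define}
The \emph{optimal download} $\Dopt$ is the infimum of $\Delta/\lambda$ over all $\lambda$ and all schemes. The \emph{PMC capacity} is
\[
\CPMC=\frac{\min_v\HH(M_v)}{\Dopt}.
\]
\end{define}

We abbreviate $\theta_s=\sum_{i=1}^s n^{1-i}$, so that $\theta_s=1/\CPIR(n,s)<2$. The bound \eqref{eq:chain} below is the known converse \cite[Thm.~1]{CWJ18}, \cite[Thm.~1]{OLRK19}. We recall its proof because the step \eqref{eq:step} is needed later. For a function $E$ of the messages, let
\[
\psi(E)=\frac1{n\lambda}\sum_{j=1}^n\HH(A_j\mid E,Q_j).
\]

\begin{lemma}\label{lem:converse}
Every scheme satisfies $\Delta/\lambda\ge n\psi(\emptyset)$ and
\begin{equation}\label{eq:step}
n\psi(E)\ge\HH(\vec F_v\mid E)/\lambda+\psi(E,\vec F_v)
\end{equation}
for all $E$ and $v$. Hence, for every ordering $v_1,\dotsc,v_\mu$ of $[\mu]$,
\begin{equation}\label{eq:chain}
\Dopt\ge\sum_{i=1}^\mu n^{1-i}\HH(M_{v_i}\mid M_{v_1},\dotsc,M_{v_{i-1}}).
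\end{equation}
\end{lemma}
\begin{IEEEproof}
The first claim restates the bound on $\Delta$. By privacy, and since $(V,R)$ is independent of the messages, $\HH(A_j\mid E,Q_j)=\HH(A_j\mid E,R,V=v)$. With $\vec A=(A_1,\dotsc,A_n)$, recovery gives
\begin{align*}
n\lambda\psi(E)&\ge\HH(\vec A\mid E,R,V=v)\\
&=\HH(\vec F_v\mid E)+\HH(\vec A\mid E,\vec F_v,R,V=v).
\end{align*}
The last term is at least $\HH(A_j\mid E,\vec F_v,Q_j)$ for each $j$, and averaging over $j$ proves \eqref{eq:step}. Iterating \eqref{eq:step} along the ordering gives \eqref{eq:chain}.
\end{IEEEproof}

\section{Conditional Entropies of Linear Functions and Monomials}
Let $\vec Y$ be uniform on $\Ints_m^f$, and let $L_v=\sum_j a_{vj}Y_j\in\Ints_m$. Our bounds are stated in terms of
\begin{align*}
\Gamma^-&=\max\sum_{i=1}^\mu n^{1-i}\HH(L_{v_i}\mid L_{v_1},\dotsc,L_{v_{i-1}}),\\
\Gamma^+&=\sum_{i=1}^r n^{1-i}\log\frac{m}{\gcd(d_i,m)},
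\end{align*}
where the maximum is over all orderings of $[\mu]$. Clearly, $\Gamma^+\le\theta_r\log m$.

\begin{define}\label{def:reg}
The matrix $\mtrx A$ is \emph{regular} (modulo $m$) if it has $r$ linearly independent rows $v_1,\dotsc,v_r$ with the following property. For every $i\in[r]$, the integer $g_i(\mtrx A_i)/g_i(\mtrx A)$ is coprime to $m$, where $\mtrx A_i$ consists of the rows $v_1,\dotsc,v_i$.
\end{define}

\begin{lemma}\label{lem:gamma}
If $\mtrx A$ is regular, then $\Gamma^-\ge\Gamma^+$. For arbitrary $\mtrx A$, and any submatrix $\mtrx B$ formed by $r$ linearly independent rows,
\[
\Gamma^-\ge\theta_r\log m-\log g_r(\mtrx B).
\]
\end{lemma}
\begin{IEEEproof}
Let $\mtrx A$ be regular. For $s\le i$ we have
\[
g_s(\mtrx A)\mid g_s(\mtrx A_i)\mid g_s(\mtrx A_s).
\]
Every prime factor of $m$ divides the two outer numbers, and hence all three, to the same power. It therefore divides $d_s$ and the $s$-th invariant factor of $\mtrx A_i$ to the same power. Applying \eqref{eq:YLR} to $\mtrx A_i$ gives
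\[
\HH(L_{v_1},\dotsc,L_{v_i})=\sum_{s=1}^i\log\frac m{\gcd(d_s,m)} .
\]
Taking differences in $i$ shows that $\Gamma^-\ge\Gamma^+$.

For the second claim, order the rows of $\mtrx B$ first. The numbers $\log m-\HH(L_{v_i}\mid L_{v_1},\dotsc,L_{v_{i-1}})$, $i\in[r]$, are nonnegative. By \eqref{eq:YLR}, their sum is $r\log m-\HH(\mtrx B\vec Y)\le\log g_r(\mtrx B)$. The claim follows because the weights $n^{1-i}$ are at most one.
\end{IEEEproof}

\begin{lemma}\label{lem:criteria}
The matrix $\mtrx A$ is regular in each of the following cases.
\begin{enumerate}
\item Some nonzero $r\times r$ minor is coprime to $m$. In this case $\Gamma^+=\theta_r\log m$.
\item At most one prime factor of $m$ divides a nonzero minor of $\mtrx A$.
\item The candidates are all monomials of total degree $g\ge1$, or all products $x_ix_j$ with $i<j$, where $f\ge3$ and $g=2$. Here $r=f$, and the invariant factors are $1,\dotsc,1,g$.
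\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Take the rows of the minor. By Laplace expansion, the minor is divisible by every $g_i(\mtrx A_i)$. It is also divisible by $g_r(\mtrx A)=d_1\dotsm d_r$.

2) Let $\ell$ be the exceptional prime, or any prime if there is none. Perform Gaussian elimination over the ring of fractions with denominator coprime to $\ell$, always choosing a pivot of least $\ell$-adic valuation. These valuations do not decrease, so the process yields the Smith normal form over this ring. Let $v_1,\dotsc,v_r$ be the pivot rows. Up to sign, the product $\delta_i$ of the first $i$ pivots is a nonzero $i\times i$ minor of $\mtrx A_i$. It has the same $\ell$-adic valuation as $g_i(\mtrx A)$, and no other prime factor of $m$ divides it. Now use $g_i(\mtrx A)\mid g_i(\mtrx A_i)\mid\delta_i$.

3) Take $x_1^{g-1}x_2,\dotsc,x_1^{g-1}x_f$, followed by $x_1^g$ in the first family and by $x_2x_3$ in the second. Then $g_i(\mtrx A_i)=1$ for $i<f$, and $g_f(\mtrx A_f)=g$. Every row of $\mtrx A$ sums to $g$, so $g$ divides every $f\times f$ minor, and $g_f(\mtrx A)=g$.
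\end{IEEEproof}

To pass to monomials, we separate the zeros and apply $\dlog$, as in \cite{YLR20}.

\begin{lemma}\label{lem:mono}
For any indices $v_1,\dotsc,v_i$,
\begin{multline}\label{eq:mono-general}
\HH(M_{v_i}\mid M_{v_1},\dotsc,M_{v_{i-1}})\\
\ge\Bigl(1-\frac{i\tau}q\Bigr)\HH(L_{v_i}\mid L_{v_1},\dotsc,L_{v_{i-1}}).
\end{multline}
If these monomials have the same support and $\pi=\pi_{v_1}$, then
\begin{equation}\label{eq:mono-common}
\HH(M_{v_1},\dotsc,M_{v_i})=h(\pi)+\pi\HH(L_{v_1},\dotsc,L_{v_i}).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $Z$ indicate that all variables in $\mathcal S_{v_1}\cup\dotsb\cup\mathcal S_{v_i}$ are nonzero. This event has probability at least $1-i\tau/q$. Given $Z=1$, the logarithms of the monomials are distributed as $(L_{v_1},\dotsc,L_{v_i})$. Conditioning on $Z$ and discarding the term with $Z=0$ proves \eqref{eq:mono-general}. With a common support, $Z$ is a function of $M_{v_1}$, it equals one with probability $\pi$, and all the monomials vanish when $Z=0$. This gives \eqref{eq:mono-common}.
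\end{IEEEproof}

For a single monomial, \eqref{eq:mono-common} and \eqref{eq:YLR} give the formula of \cite[Lem.~3]{YLR20},
\begin{equation}\label{eq:one}
\HH(M_v)=h(\pi_v)+\pi_v\log\frac m{\gamma_v},
\end{equation}
where $\gamma_v=\gcd(a_{v1},\dotsc,a_{vf},m)$. We put $\gamma=\max_v\gamma_v$.

\section{Achievable Scheme}

\subsection{Private Linear Computation over $\Ints_m$}
The scheme of \cite{SJ19} forms signed sums of the $\mu$ candidates and then removes linear redundancy over a field. We keep its tree of queries, but work directly with $r$ generators and let the exterior product supply the signs. No redundancy has to be removed, and the subgroup containing each answer symbol can be read off. The demand is hidden by a random invertible matrix, a device also used in \cite{SJ18}. The resulting cost has the form known for retrieving one of several messages of unequal sizes \cite{OLRK19,VBU22}, although here the user may ask for any integer combination. In the next lemma, $m$ and $r$ are arbitrary positive integers.

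\begin{lemma}\label{lem:linear}
Let $G_1\supseteq\dotsb\supseteq G_r$ be subgroups of $\Ints_m$. Suppose that every database holds $\vec u^{(l)}\in G_1\times\dotsb\times G_r$ for $l\in[n^r]$. There is a scheme in which a user with any $\vec c\in\Ints^r$ recovers all the values $\vec c\cdot\vec u^{(l)}$, the distribution of each query does not depend on $\vec c$, and each answer consists of $n^{r-i}$ elements of $G_i$ for every $i\in[r]$. Up to rounding, the total download per stored vector is thus
\[
\sum_{i=1}^r n^{1-i}\log|G_i| .
\]
\end{lemma}
\begin{IEEEproof}
The case $m=1$ is trivial. Every $\vec c$ is an integer multiple of a vector whose entries have gcd one, so we may assume that $\vec c$ is such a vector. Then $\Ints^r$ has a basis $\vec b_1,\dotsc,\vec b_r$ with $\vec c\cdot\vec b_1=1$ and $\vec c\cdot\vec b_i=0$ for $i>1$. We reduce it to a basis of $\Ints_m^r$.

\emph{Indexing.} A \emph{walk} of length $s\ge0$ is a sequence $w=(j_0,\dotsc,j_s)$ in $[n]$ whose consecutive entries differ. It \emph{ends at} $j_s$. For $s\ge1$, let $w^-=(j_0,\dotsc,j_{s-1})$. A \emph{slot} is a pair $(w,S)$, where $S\subseteq[r]$ and $w$ is a walk of length $|S|$. Let $\mathcal I_j$ be the set of slots whose walk ends at $j$. Then
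\[
|\mathcal I_j|=\sum_{s=0}^r\binom rs(n-1)^s=n^r.
\]
Let $\mathcal I$ be the set of all slots with $1\notin S$, and define
\[
\sigma(w,S)=\begin{cases}(w,S),&1\notin S,\\ (w^-,S\setminus\{1\}),&1\in S.\end{cases}
\]
For each $j$, this map is a bijection from $\mathcal I_j$ onto $\mathcal I$. Indeed, the unique preimage of $(w,S)\in\mathcal I$ is $(w,S)$ if $w$ ends at $j$, and $((w,j),S\cup\{1\})$ otherwise.

\emph{Answers.} The query to database $j$ is a matrix $\mtrx Q_j$ over $\Ints_m$, with rows indexed by $\mathcal I_j$ and columns by $[n^r]$. The database computes
\[
\vec x_{w,S}=\sum_l\mtrx Q_j[(w,S),l]\,\vec u^{(l)}\in G_1\times\dotsb\times G_r .
\]
For every walk $w$ of length $s<r$ that ends at $j$, it returns the standard coordinates of
\[
\omega_w=\sum_{|S|=s}\vec x_{w,S}\wedge\vec e_S .
\]
Let $|T|=s+1$. The coefficient of $\vec e_T$ in $\omega_w$ is a signed sum, over $i\in T$, of the $i$-th entry of $\vec x_{w,T\setminus\{i\}}$. Since the groups are nested, it lies in $G_{\min T}$. The number of returned coefficients with $\min T=i$ is
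\[
\sum_{T:\,\min T=i}(n-1)^{|T|-1}=n^{r-i}.
\]

\emph{Queries and privacy.} The user draws a uniformly random invertible matrix $\mtrx R$ over $\Ints_m$, with rows indexed by $\mathcal I$ and columns by $[n^r]$. Write $\vec b_{S'}=\sum_{|S|=|S'|}\beta_{S,S'}\vec e_S$, and set
\[
\mtrx Q_j[(w,S),l]=\sum_{|S'|=|S|}\beta_{S,S'}\,\mtrx R[\sigma(w,S'),l].
\]
In each degree, $(\beta_{S,S'})$ is a change of basis, and $\sigma$ is a bijection on $\mathcal I_j$. Hence $\mtrx Q_j$ is $\mtrx R$ multiplied by an invertible matrix that depends only on $j$ and $\vec c$. So $\mtrx Q_j$ is a uniformly random invertible matrix for every $\vec c$.

\emph{Recovery.} For $(w,S)\in\mathcal I$, let
\[
\vec z_{w,S}=\sum_l\mtrx R[(w,S),l]\,\vec u^{(l)}.
\]
By the choice of the queries, $\omega_w=\sum_{|S|=s}\vec z_{\sigma(w,S)}\wedge\vec b_S$ for every walk $w$ of length $s<r$. Each vector splits as $\vec z=(\vec c\cdot\vec z)\vec b_1+\bar{\vec z}$, with $\bar{\vec z}$ in the span of $\vec b_2,\dotsc,\vec b_r$. Define
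\[
\alpha_w=\sum_S\bar{\vec z}_{w,S}\wedge\vec b_S,\qquad
\xi_w=\sum_S(\vec c\cdot\vec z_{w,S})\,\vec b_S,
\]
where both sums run over the sets $S\not\ni1$ of size $s$. The terms of $\omega_w$ with $1\notin S$ add up to $\alpha_w+\vec b_1\wedge\xi_w$. The term with $S=\{1\}\cup S'$, $1\notin S'$, equals
\[
\vec z_{w^-,S'}\wedge\vec b_1\wedge\vec b_{S'}=-\vec b_1\wedge\bar{\vec z}_{w^-,S'}\wedge\vec b_{S'} .
\]
Therefore, with $\alpha_{w^-}=0$ when $s=0$,
\[
\omega_w=\alpha_w+\vec b_1\wedge(\xi_w-\alpha_{w^-}).
\]
None of $\alpha_w$, $\xi_w$, $\alpha_{w^-}$ involves $\vec b_1$. By expanding all answers in the basis $(\vec b_S)$, the user obtains $\alpha_w$ and $\xi_w-\alpha_{w^-}$, and hence $\xi_w$, for all walks of length less than $r$. This gives $\vec c\cdot\vec z_{w,S}$ for every slot in $\mathcal I$. Multiplying by $\mtrx R^{-1}$ yields all $\vec c\cdot\vec u^{(l)}$.
\end{IEEEproof}

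A longer list of vectors is padded with zeros and cut into blocks of $n^r$, with independent randomness for each block. Padding, and converting a whole answer to bits, costs a number of bits that is bounded independently of the length of the list.

\subsection{Private Monomial Computation}
Put $\dlog0=0$, and let $\vec Y^{(l)}$ be the entrywise logarithm of $\vec X^{(l)}$. Using \eqref{eq:smith}, each database forms
\[
\vec u^{(l)}=\diag(d_1,\dotsc,d_r)\mtrx W\vec Y^{(l)}.
\]
The $i$-th entry lies in $G_i=d_i\Ints_m$. These groups are nested and $|G_i|=m/\gcd(d_i,m)$, so Lemma~\ref{lem:linear} costs $\Gamma^+$ bits per vector. If $\vec c_v$ is row $v$ of $\mtrx U$, then
\[
\dlog\varphi_v(\vec X^{(l)})=\vec c_v\cdot\vec u^{(l)}\quad\text{whenever }\varphi_v(\vec X^{(l)})\ne0 .
\]

The user also needs the string $\vec Z_v\in\{0,1\}^\lambda$ that marks the nonzero entries of $\vec F_v$. Call $\vec Z_v$ \emph{typical} if its fraction of ones is within $\lambda^{-1/3}$ of $\pi_v$. Let $\lambda\to\infty$ with everything else fixed. By Chebyshev's inequality, all $\mu$ strings are typical with probability $1-o(1)$. A typical $\vec Z_v$ is described by an index of $\lambda h(\pi_v)+o(\lambda)$ bits. The scheme is given in Algorithm~\ref{alg:PMC}.

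\begin{algorithm}
\caption{PMC Scheme}\label{alg:PMC}
\uIf{some $\vec Z_v$ is not typical}{
Database $1$ sends all messages.
}
\uElseIf{all monomials have the same support}{
Database $1$ sends the index of the common string $\vec Z_1$. The databases delete the vectors $\vec u^{(l)}$ at its zeros and pad the list to the largest typical length. Lemma~\ref{lem:linear} is run on this list with $\vec c=\vec c_V$.
}
\Else{
Lemma~\ref{lem:linear} is run on all $\vec u^{(l)}$ with $\vec c=\vec c_V$. The $\mu$ indices are padded to equal length and read as a list of vectors in $\Ints_2^\mu$. Lemma~\ref{lem:linear} is run on this list with $\vec c=\vec e_V$.
}
\end{algorithm}

Each database signals the first case with one bit. The queries are sent in advance and come from independent runs of Lemma~\ref{lem:linear}, so the scheme is private. Outside the first case, the user learns $\vec Z_V$ and the logarithm of every nonzero entry of $\vec F_V$. Recovery is therefore always exact.

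\begin{thm}\label{thm:main}
Let $n\ge2$, let $q$ be any prime power, and let $\mtrx A$ be any degree matrix.
\begin{enumerate}
\item With $\varepsilon=4\tau(\log q)/q$,
\[
\Gamma^--\varepsilon\le\Dopt\le\Gamma^++\varepsilon .
\]
If $\mtrx A$ is regular, then $|\Dopt-\Gamma^+|\le\varepsilon$.
\item If all monomials have the same support and $\pi=(1-1/q)^\tau$, then
\begin{equation}\label{eq:sandwich}
h(\pi)+\pi\Gamma^-\le\Dopt\le h(\pi)+\pi\Gamma^+ .
\end{equation}
If, in addition, $\mtrx A$ is regular, then
\[
\CPMC=\frac{h(\pi)+\pi\log\frac{q-1}{\gamma}}
{h(\pi)+\pi\sum_{i=1}^r n^{1-i}\log\frac{q-1}{\gcd(d_i,q-1)}} .
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
We begin with achievability. The first case of Algorithm~\ref{alg:PMC} adds $o(\lambda)$ to $\Delta$. With a common support, the index has $\lambda h(\pi)+o(\lambda)$ bits and the list has $\lambda\pi+o(\lambda)$ vectors. This proves the upper bound in \eqref{eq:sandwich}.

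The third case of the algorithm is valid for arbitrary supports and gives
\[
\Dopt\le\Gamma^++\theta_\mu\max_v h(\pi_v).
\]
An entry of $\vec Z_v$ is a function of at most $\tau$ bits, each of entropy $h(1/q)$. Moreover,
\[
q\,h(1/q)=\log q+\log\Bigl(1+\frac1{q-1}\Bigr)^{q-1}\le2\log q .
\]
Thus $\theta_\mu h(\pi_v)\le2\tau h(1/q)\le\varepsilon$.

For the converse, apply \eqref{eq:chain} to an ordering that attains $\Gamma^-$. By \eqref{eq:mono-general} and $\HH(L_v)\le\log q$,
\[
\Dopt\ge\Gamma^--\frac{\tau\log q}{q}\sum_{i\ge1}i\,n^{1-i}\ge\Gamma^--\varepsilon .
\]
With a common support, \eqref{eq:mono-common} shows that the right-hand side of \eqref{eq:chain} equals $h(\pi)+\pi\Gamma^-$. The statements for regular $\mtrx A$ now follow from Lemma~\ref{lem:gamma} and \eqref{eq:one}.
\end{IEEEproof}

The next corollary contains \cite[Thm.~2]{YLR20}, without its condition on the characteristic.

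\begin{cor}\label{cor:limit}
Fix $n\ge2$ and any degree matrix $\mtrx A$. As $q\to\infty$ through all prime powers,
\[
\CPMC=\CPIR(n,r)+O(1/\log q).
\]
Along those $q$ for which $\mtrx A$ is regular,
\[
\CPMC=\frac{\log((q-1)/\gamma)}{\Gamma^+}+O(1/q).
\]
\end{cor}
\begin{IEEEproof}
Theorem~\ref{thm:main} and Lemma~\ref{lem:gamma} give $\Dopt=\theta_r\log q+O(1)$, and $\Dopt=\Gamma^++O((\log q)/q)$ in the regular case. By \eqref{eq:one}, $\min_v\HH(M_v)=\log(m/\gamma)+O((\log q)/q)$, and $\gamma$ is bounded. Dividing gives both claims.
\end{IEEEproof}

The hypotheses of the exact formula hold for most candidate sets of moderate size.

\begin{cor}\label{cor:random}
Draw the entries of $\mtrx A$ independently and uniformly from $\{0,\dotsc,q-1\}$, where $q\ge3$. With probability at least
\[
1-\frac{\mu f}{q}-\exp\Bigl(-\frac{2\lfloor\mu/f\rfloor}{5(1+\log q)}\Bigr),
\]
no entry is zero and, with $\pi=(1-1/q)^f$,
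\[
\Dopt=h(\pi)+\pi\theta_f\log(q-1)\quad\text{for all }n\ge2 .
\]
For fixed $f$, this probability tends to one if $\mu/\log q\to\infty$ and $\mu/q\to0$.
\end{cor}
\begin{IEEEproof}
A zero entry occurs with probability at most $\mu f/q$. Given that there is none, the entries are independent and uniform modulo $m$. An $f\times f$ block is then invertible modulo $m$ with probability
\[
\prod_{\ell\mid m}\prod_{i=1}^f(1-\ell^{-i})\ge\prod_{\ell\mid m}(1-\ell^{-1})\prod_{i\ge2}\zeta(i)^{-1},
\]
where $\ell$ runs over primes. If $m$ has $t\le\log q$ distinct prime factors, the first product on the right is at least $\prod_{j=2}^{t+1}(1-1/j)=1/(t+1)$. The second equals $0.435\ldots>2/5$. There are $\lfloor\mu/f\rfloor$ disjoint blocks. If one of them is invertible, Lemma~\ref{lem:criteria} and Theorem~\ref{thm:main} apply.
\end{IEEEproof}

We give three examples. First, if the candidates include the $f$ messages, as in \cite{OLRK19}, then \eqref{eq:chain} and Theorem~\ref{thm:main} yield
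\[
\theta_f\le\frac{\Dopt}{\log q}\le\theta_f+\frac{4\tau}{q},
\]
whatever the number and the degrees of the other monomials. For small $q$, the scheme of \cite{OLRK19} can give a better upper bound.

Second, for the products $x_ix_j$, $i<j$, of \cite{DOLR24} with $f\ge3$, Lemma~\ref{lem:criteria} and Corollary~\ref{cor:limit} give
\[
\frac1{\CPMC}=\theta_f-\frac{\log\gcd(2,q-1)}{n^{f-1}\log q}+O(1/q).
\]
So the order $1/\log q$ in Corollary~\ref{cor:limit} is attained for odd $q$.

Third, take the pair $x_1^2x_2$, $x_1x_2^2$ considered in \cite{YLR20}, and add any number of monomials $x_1^ax_2^b$ with $a,b\ge1$ and $3\mid a+b$. All $2\times2$ minors are divisible by $3$, so the invariant factors are $1$ and $3$, and the original pair shows regularity. For every $q$, with $\pi=(1-1/q)^2$,
\[
\Dopt=h(\pi)+\pi\log(q-1)+\frac\pi n\log\frac{q-1}{\gcd(3,q-1)} .
\]
Characteristic $3$, which \cite[Thm.~2]{YLR20} excludes here, plays no special role. What matters is whether $3\mid q-1$. This example also has $\Dopt-\Gamma^+\sim-(2/n)(\log q)/q$, so the order of $\varepsilon$ in $q$ cannot be improved.

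Lemma~\ref{lem:linear} also gives an exact result for several supports.

\begin{thm}\label{thm:disjoint}
Suppose that any two supports are equal or disjoint, and group the rows of $\mtrx A$ into classes by support. Let class $k$ have rank $r_k$ and support size $\tau_k$, and put $\rho_k=(1-1/q)^{\tau_k}$. Assume that each class $k$ has a nonzero $r_k\times r_k$ minor coprime to $m$. For each $k$, list the number $h(\rho_k)+\rho_k\log m$ once and the number $\rho_k\log m$ a further $r_k-1$ times. If $\eta_1\ge\dotsb\ge\eta_r$ is the sorted list, then for all $q$ and $n\ge2$,
\[
\Dopt=\sum_{i=1}^r n^{1-i}\eta_i .
\]
\end{thm}
\begin{IEEEproof}
In class $k$, the $L_v$ belonging to the rows of the minor are independent and uniform. By \eqref{eq:mono-common}, the successive conditional entropies of the corresponding monomials are the listed numbers, in nonincreasing order. Different classes are independent. Merging these orderings in \eqref{eq:chain} proves the lower bound.

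For achievability, treat atypical data as in Algorithm~\ref{alg:PMC}, and first let $q\ge3$. Write the data of class $k$ as $r_k$ left-aligned rows over $\Ints_m$. The first $\lambda\rho_k+o(\lambda)$ columns contain the vectors $\vec u^{(l)}$ of this class at the positions where its monomials are nonzero, padded to a fixed number. The first row continues with the index of the string marking these positions, written in base $m$.

Now stack the rows of all classes. The $i$-th longest row has length $\lambda\eta_i/\log m+o(\lambda)$. The columns fall into a bounded number of runs, on each of which the user needs one fixed integer combination of the entries (possibly zero). Apply Lemma~\ref{lem:linear} to each run, with all groups equal to $\Ints_m$. A column with $s$ entries costs $\sum_{i\le s}n^{1-i}\log m$ bits. The number of columns with at least $i$ entries is the length of the $i$-th longest row. The total is therefore $\lambda\sum_in^{1-i}\eta_i+o(\lambda)$. For $q=2$ only the indices are needed, and the same argument applies over $\Ints_2$.
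\end{IEEEproof}

Finally, neither side of \eqref{eq:sandwich} is always tight without regularity. For $x^2$ and $x^3$ over $\GF_7$, we have $\Gamma^+=\log6$. But the residues of $\dlog x$ modulo $2$ and modulo $3$ can be stored as two elements of $\Ints_3$, and Lemma~\ref{lem:linear} then costs only $\theta_2\log3<\log6$. The lower bound can be strict as well.

\begin{prop}
Let $n=2$ and $q=61$, and let the candidates be $x_1^3x_2^{60}$, $x_1^4x_2^{60}$, $x_1^5x_2^{60}$, and $x_1^{60}x_2^{15}$. With $\pi=(60/61)^2$,
\[
\Dopt\ge h(\pi)+\pi\Bigl(\Gamma^-+\frac14\log\frac98\Bigr).
\]
In particular, \eqref{eq:chain} is not tight for any ordering.
\end{prop}
\begin{IEEEproof}
Here $L_1$, $L_2$, $L_3$ are equivalent to $Y_1$ modulo $20$, $15$, $12$, respectively, and $L_4$ to $Y_2$ modulo $4$. The best orderings starting with $2$, $3$, and $4$ have values below $5.5$. The best one starting with $1$ continues with $4$, so
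\[
\Gamma^-=\log20+1+\tfrac14\log3>5.7 .
\]
Let $E$ be the vector of evaluations of $x_1^{12}x_2^{60}$. It is a function of $\vec F_1$ and also of $\vec F_2$, and these two are independent given $E$. Consequently,
\begin{multline*}
\psi(\vec F_1)+\psi(\vec F_2)-\psi(E)-\psi(\vec F_1,\vec F_2)\\
=\frac1{2\lambda}\sum_{j}\II(\vec F_1;\vec F_2\mid E,A_j,Q_j)\ge0 .
\end{multline*}
Applying \eqref{eq:step} with $v=3$ and then $v=4$ gives $\psi(E)\ge\frac\pi2(\log12+1)$. Applying it with $v=4$ gives $\psi(\vec F_1,\vec F_2)\ge\pi$. By Lemma~\ref{lem:converse}, $\Delta/\lambda\ge\HH(M_v)+\psi(\vec F_v)$. Averaging over $v=1,2$ yields
\[
\Delta/\lambda\ge h(\pi)+\pi\bigl(\tfrac12\log300+\tfrac14\log96\bigr),
\]
which is the claimed bound.
\end{IEEEproof}

\section{Conclusion}
For every fixed degree matrix of rank $r$, the PMC capacity tends to $\CPIR(n,r)$ with no condition on the characteristic. For regular matrices, the invariant factors give the optimal download to within $4\tau(\log q)/q$ bits, and exactly if the monomials also share their support. Two questions remain open. One is the exact value when distinct supports overlap. The other is the irregular case. By the Chinese remainder theorem, monomials in a single variable can select arbitrary subsets of the prime-power components of $\Ints_{q-1}$. That case therefore includes versions of multi-message PIR \cite{BU18,IH26} with messages of unequal sizes.

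\end{document}
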